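\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sinc}{\operatorname{sinc}}

\begin{document}

\title{How often to adapt when finding a qubit's frequency, or why $r$ rounds of feedback lose $\Theta(1/r)$ bits per measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A two-outcome measurement of a freely precessing qubit reveals at most one bit of its frequency. With symmetric readout noise, it reveals at most the capacity $C$ of the readout. We ask how close one can come to this ceiling when the measurements are made in $r$ batches, with feedback only between batches. For a uniform prior, a fixed confidence level and many measurements, we prove that the best yield is $C-\Theta(1/r)$ bits per measurement, with constants that depend on the visibility. No fixed number of rounds reaches the ceiling, however the evolution times and readout phases are chosen. For perfect readout and large $n$, finding $n$ bits takes $n+\Theta(n/r)$ measurements throughout the range $2\le r\le n/\log n$, and doing it with $n+O(1)$ measurements takes $\Omega(n)$ rounds. The matching strategies measure in one fixed basis.
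\end{abstract}

\maketitle

\emph{Introduction.} When readout is much slower than coherent evolution, the natural cost of estimating a Hamiltonian is the number of measurements, or \emph{shots} \cite{SCC}. Ferrie, Granade and Cory \cite{FGC} studied this cost for the frequency of a qubit. They observed that no strategy can learn more than one bit per shot. They also proposed offline and adaptive heuristics, the latter yielding about $0.33$ bits per shot in a Gaussian approximation. An offline strategy never consults its data, while a fully adaptive one needs a controller that reacts to every shot \cite{Ber}. Here we treat the range in between. We show that the one-bit ceiling drops by $\Omega(1/r)$ when the data are consulted $r$ times, and that this order is exact, with or without readout noise.

The two ends of the range are familiar from phase estimation. Given an adjustable readout phase, the semiclassical Fourier transform finds $n$ bits at fixed confidence with $n+O(1)$ shots, using one round per shot \cite{GN,CEMM}; see also \cite{vdB}. Without feedback, $O(n)$ random shots suffice \cite{SHF}. The lower bounds on shots in \cite{SHF,EK} that apply to unrestricted times count the possible records, so they do not depend on the number of rounds. Advantages of adaptivity are known in noisy search \cite{KSJ}, and in phase estimation under a promise when the cost is the number of uses of the phase gate \cite{LdW}. Closest in spirit is a recent hierarchy of feed-forward rounds for reading a prescribed family of product states \cite{TS}. In our problem the experimenter chooses the states, by choosing the evolution times, and a lower bound must defeat every such choice. We know of no earlier trade-off between shots and rounds for this problem.

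We first fix the model. We then state the lower bound and explain its mechanism, describe strategies that match its order, and add dephasing. The proofs are in the appendices.

\emph{Problem statement.} As in \cite{FGC}, the Hamiltonian is $\omega\sigma_z/2$, with $\omega$ uniform on $(0,1)$. In a shot, the state $|+\rangle$ evolves freely for a time $t\ge0$ and is measured along an equatorial axis. The outcome $y=\pm1$ has probability
\begin{equation}\label{eq:model}
\Pr(y|\omega)=\frac{1+\eta y\cos\theta}{2},\qquad \theta=\omega t+\phi .
\end{equation}
Here $\eta\in(0,1]$ is the known visibility and the \emph{offset} $\phi$ specifies the axis. The model of \cite{FGC,SCC} has $\phi=0$ in every shot, and we call such a strategy \emph{fixed-basis}. Our lower bound allows offsets, and our strategies do not need them.

An \emph{$r$-round strategy} makes at most $N$ shots in $r$ batches. The size, times and offsets of a batch may depend on private randomness and on the outcomes of earlier batches. Neither the times nor the classical computation are restricted. The strategy \emph{resolves $n$ bits at confidence $p$} if its estimate $\hat\omega$ satisfies
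\begin{equation}\label{eq:success}
\Pr\left(|\hat\omega-\omega|\le 2^{-n-1}\right)\ge p,
\end{equation}
where the probability includes the draw of $\omega$. Logarithms are base two and $h$ is the binary entropy. The capacity of the readout is
\[
C=1-h\left(\frac{1-\eta}{2}\right),
\]
which equals $1$ when $\eta=1$.

\emph{Lower bound on the number of measurements.} The idealized experiment behind the ceiling of \cite{FGC} reads one binary digit of $\omega$ per shot and needs no feedback. A sinusoidal fringe cannot imitate it in any fixed number of rounds.

\begin{theorem}\label{thm:lower}
Let $\eta\in(0,1]$ and $p\in(0,1)$. If an $r$-round strategy with $N$ shots, offsets allowed, resolves $n$ bits at confidence $p$, then
\begin{equation}\label{eq:lower}
n\le\left(C-\frac cr\right)N+O(\sqrt N),\qquad c=\frac{C^2}{340\,(12+\log(1/C))}.
\end{equation}
For $\eta=1$ the term $O(\sqrt N)$ can be replaced by $O(1)$. The implied constants depend only on $p$.
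\end{theorem}

The proof is in Appendix A, and its idea is a reflection. A shot can deliver the full capacity only when $\theta$ is at an extremum of the fringe, that is, a multiple of $\pi$. Suppose that $\omega'$ puts every shot at an extremum. Then $\omega$ and its mirror image
\[
z=2\omega'-\omega
\]
have the same likelihood for every shot, because $\theta(z)\equiv-\theta(\omega)$ modulo $2\pi$. Now let $\omega$ be the true frequency, and let $\omega'$ range over the frequencies that were plausible \emph{before} the current round. All the mirror images are still plausible \emph{after} the round, and they occupy at least as much room as the $\omega'$ did. So the round has not narrowed the search.

A strategy must therefore spend some shots on the slope of the fringe. We show that $s$ such shots support only $O(s)$ bits of progress per round, once the slope phases have been disclosed. Over $r$ rounds this forces $s=\Omega(N/r)$ for any strategy near the ceiling, and each of these shots wastes a fixed fraction of $C$.

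For $\eta=1$, Theorem \ref{thm:lower} shows that $n+O(1)$ shots require $\Omega(n)$ rounds. The linear depth of the semiclassical Fourier transform is thus necessary for any strategy built from the shots \eqref{eq:model} with so small an overhead.

\emph{Achievability of the lower bound.} The order $1/r$ in \eqref{eq:lower} cannot be improved, even in the fixed-basis model.

\begin{theorem}\label{thm:upper}
Let $p\in(0,1)$.

(a) If $\eta=1$, then for all $r,N\ge2$ there is a fixed-basis $r$-round strategy with $N$ shots that resolves
\[
n\ge\left(1-\frac{1.22}{r}\right)N-O(\log N)
\]
bits at confidence $p$. The implied constant depends only on $p$.

(b) For each $\eta\in(0,1]$ there is a constant $K$, depending only on $\eta$, with the following property. For every fixed $r$ and all sufficiently large $N$, some fixed-basis $r$-round strategy with $N$ shots resolves $n\ge(C-K/r)N$ bits at confidence $p$.
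\end{theorem}

Both strategies obtain a rough estimate of $\omega$ in the first round, after which a small extra wait imitates any offset (Appendix B). Part (a) runs about $N/r$ semiclassical Fourier transforms side by side, on random multiples of $\omega$ (Appendix C). Each falls short of one bit per shot by less than $1.22$ bits in total. This deficit of a single transform is known from \cite{HMM}.

With readout noise, a wrong outcome would push the next shot of such a transform off the extremum. Part (b) therefore tracks many phases at once and corrects errors within each round (Appendix D). It measures at sums of the tracked times, which yields parities of the unknown digits. Sums of powers of two, with more terms at each stage, were used in \cite{SHF}. We combine them with feedback so that they operate near capacity.

To put the theorems together, let $N_r(n)$ be the least number of shots that resolves $n$ bits at confidence $p$ in $r$ rounds, with or without offsets. For fixed $r$ and large $n$,
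\begin{equation}\label{eq:tradeoff}
N_r(n)=\left(1+\Theta\left(\frac1r\right)\right)\frac nC,
\end{equation}
with constants depending only on $\eta$. (For $r<2K/C$, the upper bound is the one-round bound $O(n)$ of Appendix B.) For $\eta=1$ and large $n$, we have $N_r(n)-n=\Theta(n/r)$ uniformly for $2\le r\le n/\log n$.

\emph{Generalization to finite $T_2$.} Dephasing replaces $\eta$ in \eqref{eq:model} by $\eta e^{-t/T_2}$. A strategy can simulate this by flipping each outcome with probability $(1-e^{-t/T_2})/2$, so Theorem \ref{thm:lower} holds for every $T_2$.

In the other direction, dephasing changes the law of the record, in total variation, by at most the total evolution time divided by $T_2$. A strategy from Appendix C or D that delivers $n$ bits has total evolution time $O(N^62^n)$, so it still works if $T_2\ge N^72^n$. Hence \eqref{eq:tradeoff} governs the regime of exponential learning down to errors within a polylogarithmic factor of $1/T_2$.

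\emph{Summary and conclusions.} We have sharpened the one-bit ceiling of \cite{FGC} to a bound that depends on the amount of feedback, and matched the order of the correction. The number of extra shots times the number of rounds is proportional to the number of bits sought.

Three questions remain. The constant is undetermined: for $\eta=1$ we place it between $1/4080$ and $1.22$. Our decoders use exhaustive search, and we have not tried to make them efficient. Finally, our tight results concern the error at fixed confidence. Markov's inequality turns Theorem \ref{thm:lower} into the bound $2^{-2(C-c/r)N-O(\sqrt N)}$ on the mean squared error of $r$-round strategies, but rare failures can dominate that quantity and we do not claim this bound is attained.

\appendix

\section{Appendix A: Proof of the Lower Bound}

We first realize the shots so that the record is a function of $\omega$ and of an independent seed. Pad the strategy to exactly $N$ shots. For shot $k$, let $\theta_k$ be its phase and put $\delta_k=\dist(\theta_k,\pi\mathbb Z)\in[0,\pi/2]$. Draw independently a uniform $U_k\in(0,1)$ and a sign $\xi_k$ of mean $\eta$. With $\sgn0=1$, set
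\[
x_k=\begin{cases}\sgn\cos\theta_k,&U_k\ge\sin^2(\delta_k/2),\\-\sgn\cos\theta_k,&\text{otherwise,}\end{cases}
\qquad y_k=\xi_kx_k .
\]
Given $\omega$ and the past, $x_k$ has mean $\cos\theta_k$, so $y_k$ has the law \eqref{eq:model}. The \emph{seed} consists of all the $U_k$ and $\xi_k$ and the strategy's private randomness.

Define
\[
M_k=\lceil7/\sqrt{U_k}\,\rceil,\qquad a_k=\pi/M_k .
\]
Then $M_k\ge8$, $\E M_k\le15$ and $\pi\sqrt{U_k}/8\le a_k<\sqrt{U_k}$. Call shot $k$ \emph{active} if $\delta_k>a_k/3$, and let $A$ be the number of active shots. Given $\omega$ and the past,
\begin{equation}\label{eq:active}
\Pr(k\text{ active})\le\min\{1,(24\delta_k/\pi)^2\}\le\frac{\sin^2\delta_k}{\sin^2(\pi/24)}\le60\sin^2\theta_k\le240\sin^2(\delta_k/2).
\end{equation}
The second inequality uses the concavity of the sine on $[0,\pi/24]$. By \emph{success} we mean the event in \eqref{eq:success}. The first lemma says that active shots waste capacity.

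\begin{lemma}\label{lem:cost}
Let $\kappa=C/170$. There is $\lambda=O(\sqrt N)$, with $\lambda=O(1)$ if $\eta=1$, such that
\[
\Pr(\text{success},\ A>s)\le p/4,\qquad\text{where } s=(CN-n+\lambda)/\kappa .
\]
The implied constants depend only on $p$.
\end{lemma}

\begin{proof}
Condition on the private randomness. Each of the $2^N$ records then fixes all the settings, and succeeds only on an interval of frequencies of length at most $2^{-n}$.

Let $\ell_k=\log(1+\eta y_k\cos\theta_k)$. Given $\omega$ and the past, its mean is $g(\eta\cos\theta_k)$, where
\[
g(u)=1-h\left(\frac{1-u}2\right)=\frac1{\ln2}\sum_{m\ge1}\frac{u^{2m}}{2m(2m-1)} .
\]
The series gives $g(\eta\cos\theta)\le C\cos^2\theta$. By \eqref{eq:active}, the variable $\ell_k+\kappa\mathbf 1[k\text{ active}]$ therefore has conditional mean at most $C$. Its conditional variance is bounded by an absolute constant, because $q\log^2(2q)$ is bounded for $q\in(0,1]$. Chebyshev's inequality for the associated martingale gives
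\[
\sum_k\ell_k+\kappa A\le CN+\lambda_1
\]
except with probability $p/8$, where $\lambda_1=O(\sqrt{N/p})$.

Take $\lambda=\lambda_1+\log(8/p)$. If the last display holds and $A>s$, then $\sum_k\ell_k<n-\log(8/p)$. The likelihood of the record, which is $2^{-N+\sum_k\ell_k}$, is then less than $2^{n-N}p/8$. Integrating over the success interval and summing over records bounds the probability of succeeding in this way by $p/8$. This proves the general case.

Now let $\eta=1$. Since $2^\kappa-1\le1/240$, inequality \eqref{eq:active} gives, for either outcome $y$,
\[
\E\left[2^{\kappa\mathbf 1[k\text{ active}]}\,\mathbf 1[y_k=y]\;\middle|\;\omega,\text{ past}\right]\le\cos^2(\delta_k/2)+\sin^2(\delta_k/2)=1 .
\]
Multiply along a record, integrate over its success interval and sum over records. This gives $\E\left[2^{\kappa A}\mathbf 1[\text{success}]\right]\le2^{N-n}$. Markov's inequality finishes the proof with $\lambda=\log(4/p)$.
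\end{proof}

Next we give each shot a \emph{label} $b_k$, which is used only in the analysis. Reduce $\theta_k$ modulo $\pi$, and let $i\in\{0,\dots,M_k-1\}$ be such that it lies in $[ia_k,(i+1)a_k)$. Set $b_k=i$ if $2\le i\le M_k-3$, and $b_k=0$ otherwise. A shot with a nonzero label is active. For a zero label we have
\begin{equation}\label{eq:zero}
\theta_k\in\pi m+[-2a_k,2a_k)\ \text{ for some }m\in\mathbb Z,\qquad x_k=(-1)^m ,
\end{equation}
because $2a_k\le\pi/4$ and $\sin^2(\delta_k/2)\le a_k^2<U_k$. Write $X=(x_k)$ and $B=(b_k)$, let $H$ denote Shannon entropy, and let $|\cdot|$ denote Lebesgue measure on sets of frequencies. The second lemma is the reflection argument.

\begin{lemma}\label{lem:reflect}
Fix the seed. Let $G\subset(0,1)$ be a set of positive measure on which $A\le s$. For $\omega$ uniform on $G$,
\[
H(X|B)\le r\left(6s+\log\frac{3}{2|G|}\right).
\]
\end{lemma}

\begin{proof}
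Let $X_j$ and $B_j$ be the parts of $X$ and $B$ in round $j$. With the seed fixed, $X_{<j}$ determines the sizes and settings of rounds $1,\dots,j$. Fix $j$. Call the nonempty level sets of $(X_{<j},B_{\le j})$ in $G$ \emph{parents}, and those of $(X_{\le j},B_{\le j})$ \emph{children}. Each child $Q$ lies in one parent $P(Q)$. Pick a point $\omega_Q\in Q$ and let
\[
R_Q=\{2\omega'-\omega_Q:\ \omega'\in P(Q)\}\subset(-1,2),\qquad |R_Q|=2|P(Q)| .
\]
We claim that each point $z$ lies in at most $2^{6s}$ of the sets $R_Q$.

Suppose $z=2\omega'-\omega_Q\in R_Q$. The runs at $\omega_Q$ and $\omega'$ use the same settings and have the same labels through round $j$. For a shot $k$ in those rounds, let $\theta,\theta',\theta''$ be the values of $vt_k+\phi_k$ at $v=\omega_Q,\omega',z$. Thus $\theta''=2\theta'-\theta$. Call the shot \emph{clear} if $\dist(\theta'',\pi\mathbb Z)\le a_k$. We make three observations about the data $(x_k,b_k)$ of $Q$.

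(i) At most $2s$ shots are unclear. Indeed, a shot that is inactive for both $\omega_Q$ and $\omega'$ has $\dist(\theta'',\pi\mathbb Z)\le2a_k/3+a_k/3$.

(ii) If $b_k=i\ne0$, then $\theta$ and $\theta'$ both lie in $[ia_k,(i+1)a_k)$ modulo $\pi$. Hence, modulo $\pi$,
\[
\theta''\in\big((i-1)a_k,(i+2)a_k\big)\subset(a_k,\pi-a_k).
\]
So the shot is unclear, and $\theta''$ is compatible with at most three nonzero labels. Counting the zero label and both values of $x_k$, an unclear shot allows at most eight pairs $(x_k,b_k)$ for a given $\theta''$.

(iii) If the shot is clear, then $b_k=0$ by (ii). Let $m$ and $m'$ be the integers in \eqref{eq:zero} for $\theta$ and $\theta'$. Then $\theta''$ is within $6a_k$ of $\pi(2m'-m)$, and within $a_k$ of some multiple of $\pi$. As $7a_k<\pi$, these two multiples coincide. Therefore $x_k=(-1)^m=\sgn\cos\theta''$, so $\theta''$ determines $(x_k,b_k)$.

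A child is identified by its string of pairs $(x_k,b_k)$. No such string is a proper prefix of another, since $X_{<j}$ determines the length. Arrange the strings of the children with $z\in R_Q$ in a prefix tree. A node determines the setting of the next shot, and hence, with $z$, the value of $\theta''$. By (iii), a clear node has one successor. By (ii), an unclear node has at most eight. By (i), every path from the root has at most $2s$ unclear nodes. So the tree has at most $8^{2s}=2^{6s}$ leaves, which proves the claim.

Let $\nu(P)$ be the number of children of the parent $P$. Integrating the claim over $z\in(-1,2)$ gives
\[
\sum_P|P|\,\nu(P)=\frac12\sum_Q|R_Q|\le\frac32\,2^{6s}.
\]
By Jensen's inequality,
\[
H(X_j|X_{<j},B)\le H(X_j|X_{<j},B_{\le j})\le\sum_P\frac{|P|}{|G|}\log\nu(P)\le6s+\log\frac3{2|G|}.
\]
Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
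Counting records gives $n\le N+\log(1/p)$, so we may assume that $N$ exceeds a constant depending on $p$. By the law of large numbers, $\sum_kM_k\le16N$ except with probability $p/4$. By Lemma \ref{lem:cost} and averaging, there is a seed with $\sum_kM_k\le16N$ for which
\[
G=\{\omega:\ \text{success and }A\le s\}
\]
has measure at least $p/2$. In particular $s\ge0$. Fix this seed and take $\omega$ uniform on $G$.

Since $X$ determines $\hat\omega$, each value of $X$ has probability at most $2^{-n}/|G|$. Hence $H(X)\ge n-\log(2/p)$.

The vector $B$ has at most $s$ nonzero entries. For $0<u\le1$, the number of such vectors is at most $u^{-s}\prod_k(1+uM_k)$. Taking $u=C/64$ gives
\[
H(B)\le s\,(6+\log(1/C))+0.37\,CN .
\]
Now $H(X)\le H(B)+H(X|B)$, so Lemma \ref{lem:reflect} yields
\[
n\le0.37\,CN+r\Big[(12+\log(1/C))\,s+2\log(3/p)\Big].
\]
If $n\le0.87\,CN$, then \eqref{eq:lower} holds because $c\le0.13\,C$. Otherwise the bracket is at least $CN/(2r)$, and so
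\[
CN-n+\lambda=\kappa s\ge\frac{cN}r-O(1).
\]
This is \eqref{eq:lower}, with the stated improvement for $\eta=1$.
\end{proof}

\section{Appendix B: Working in a Fixed Basis}

Both strategies use a one-round procedure that selects a frequency from a list. It is a version of the random sampling method of \cite{SHF}.

\begin{lemma}\label{lem:select}
Let $\omega\ge10/T$, and let $\Lambda\subset[0,1]$ be a finite set containing a point within $1/T$ of $\omega$. Make $m$ shots with zero offset at independent uniform times $t_k\in[0,T]$. Except with probability $\#\Lambda\cdot e^{-m\eta^2/128}$, every maximizer of $\sum_ky_k\cos(vt_k)$ over $v\in\Lambda$ is within $10/T$ of $\omega$.
\end{lemma}

\begin{proof}
With $\sinc u=(\sin u)/u$,
\[
\E[y_k\cos(vt_k)]=\frac\eta2\big[\sinc(T(v-\omega))+\sinc(T(v+\omega))\big].
\]
This is at least $0.37\eta$ if $|v-\omega|\le1/T$, and at most $0.1\eta$ if $|v-\omega|>10/T$. The difference between the scores of a near point and a far point is thus a sum of $m$ independent terms in $[-2,2]$, each of mean at least $\eta/4$. Apply Hoeffding's inequality and a union bound.
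\end{proof}

Taking $T=2^{n+5}$ and letting $\Lambda$ be the grid of spacing $1/T$, we see that one round of $O(n/\eta^2)$ shots resolves $n$ bits.

To imitate offsets, use instead the grid with $T=N^4$, and make $m=\lceil640\eta^{-2}\ln N\rceil$ such shots in round one. With probability $1-O(1/N)$ we have $\omega\ge1/N$, and the resulting estimate $\tilde\omega$ satisfies $|\omega/\tilde\omega-1|=O(N^{-3})$. The strategy gives up if $\tilde\omega<1/(2N)$.

In later rounds, replace a shot $(t,\phi)$ with $\phi\in[0,2\pi)$ by a zero-offset shot at time $t+\phi/\tilde\omega$. Its phase is wrong by $O(N^{-3})$, so the law of the whole record changes by $O(N^{-2})$ in total variation. A negative time is handled by negating both $t$ and $\phi$. From round two onward we may therefore use arbitrary offsets and real times, at a cost of $O(\eta^{-2}\log N)$ shots and $O(1/N)$ failure probability.

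\section{Appendix C: The Strategy for Perfect Visibility}

We prove Theorem \ref{thm:upper}(a). We may assume that $N$ exceeds a constant depending on $p$.

Recall the semiclassical Fourier transform \cite{GN,CEMM} of length $q$ and base time $\tau$. It produces an angle $\beta=2\pi2^{-q}\sum_{j=1}^qm_j2^{j-1}$ as follows. Shot $j$ has phase
\[
2^{q-j}\tau\omega-\pi\sum_{i<j}m_i2^{i-j},
\]
and its outcome defines the digit $m_j=(1-y_j)/2$. The first shot has no offset. The probability of a given $\beta$ is
\[
\prod_{j=1}^q\cos^2\big(2^{q-j}(\tau\omega-\beta)/2\big)=2^{-q}F_{2^q}(\tau\omega-\beta),
\]
where $F_d$ is the Fej\'er kernel,
\[
F_d(u)=\frac{\sin^2(du/2)}{d\sin^2(u/2)}=\sum_{|k|<d}f_ke^{iku},\qquad f_k=1-|k|/d .
\]

\emph{The strategy.} Let $N'=N-O(\log N)$ be the number of shots left after Appendix B. Split them into $L=\max\{2,\lceil N'/r\rceil\}$ blocks whose lengths $q_l\le r$ differ by at most one. Put $d_l=2^{q_l}$ and $d=\max_ld_l$, and set
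\[
W_0=2^{N'-1.22L-\lambda},\qquad T=\frac{W_0}{N^3d},
\]
where $\lambda$ is a constant depending on $p$, chosen below. Since $2\le L\le N'/2+1$ and $\log d\le N'/L+1$, we have $T\ge2^{N/3}$ for large $N$.

Run one transform per block, in parallel, with independent uniform base times $\tau_l\in[0,T]$. This takes at most $r$ rounds. From the outputs $\beta_l$, form the score
\[
W(v)=\prod_{l=1}^LF_{d_l}(\tau_lv-\beta_l).
\]
Return any $v$ with $W(v)\ge W_0$ on the grid in $[1/N,1)$ that starts at $1/N$ and has spacing $1/(N^2dT)$.

Assume $\omega\ge1/N$. The times of the transforms sum to at most $LdT$, so rounding $\omega$ down to the grid changes the law of their record by at most $1/N$. We may therefore take $\omega$ to be a grid point.

\emph{The true frequency has a high score.} The angles $\tau_l\omega$ modulo $2\pi$ are independent, and each is within $2\pi N/T$ of uniform in total variation. We treat them as uniform, at an exponentially small cost. Then $u_l=\tau_l\omega-\beta_l$ has density $F_{d_l}/2\pi$ on the circle. The Fourier series
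\[
\ln F_{d_l}(u)=-\ln d_l+2\sum_{k\ge1}\frac{\cos ku-\cos kd_lu}k
\]
gives
\[
\E\ln F_{d_l}(u_l)=-\ln d_l+2\sum_{k=1}^{d_l}\frac1k-2\ge\ln d_l-2(1-\gamma),
\]
where $\gamma$ is Euler's constant. In bits, the deficit is $2(1-\gamma)/\ln2=1.2198\ldots<1.22$.

The variance is bounded uniformly in $d_l$. Indeed, $F_{d_l}(u)\le\min\{d_l,\pi^2/(d_lu^2)\}$ on $[-\pi,\pi]$, so the nonnegative variable $\ln(d_l/F_{d_l}(u_l))$ exceeds $z$ with probability at most
\[
\frac1{2\pi}\int_{\mathbb R}\min\left\{d_le^{-z},\frac{\pi^2}{d_lu^2}\right\}du=2e^{-z/2}.
\]
Thus $\log W(\omega)$ has variance $O(L)$, and its mean exceeds $\log W_0$ by $\lambda+\Omega(L)$. By Chebyshev's inequality, a large enough constant $\lambda$ gives $W(\omega)\ge W_0$ with probability at least $(1+p)/2$, for every $L$.

\emph{Distant frequencies have low scores.} Let $v$ be another grid point and put $\Delta=|v-\omega|$. Averaging over $\beta_l$ gives
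\[
\E\big[F_{d_l}(\tau_lv-\beta_l)\,\big|\,\tau_l\big]=\sum_{\substack{|j|,|k|<d_l\\ j+k\equiv0\bmod d_l}}f_jf_k\,e^{i\tau_l(j\omega+kv)} .
\]
The terms with $j+k=0$ sum to the circular convolution of $F_{d_l}$ with itself, evaluated at $\tau_l\Delta$. This is a nonnegative $2\pi$-periodic function of mean one, so its average over $\tau_l$ is at most $1+2\pi/(T\Delta)$.

There are fewer than $2d_l$ other terms. In each, $j$ and $k$ have the same sign and $|j+k|=d_l$, so $|j\omega+kv|\ge d_l/N$. Each therefore averages to at most $2N/(d_lT)$ in modulus, and together they contribute at most $4N/T\le1/N$. By independence of the blocks,
\begin{equation}\label{eq:pair}
\E W(v)\le\left(1+\frac1N+\frac{2\pi}{T\Delta}\right)^L .
\end{equation}

If $\Delta\ge N/T$, this is at most $e^{1+2\pi}$. The grid has $O(W_0/N)$ points. By Markov's inequality, the probability that any such $v$ reaches the score $W_0$ is $O(1/N)$.

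Now suppose $N^5/(dT)\le\Delta<N/T$, and put $D=dT\Delta\ge N^5$. The right side of \eqref{eq:pair} is at most $(9Nd/D)^L$. Also $W_0\ge2^{-\lambda}(d/5)^L$, because $2^{N'}\ge(d/2)^L$. As $L\ge2$,
\[
\Pr(W(v)\ge W_0)\le2^\lambda(45N/D)^L\le2^\lambda(45N/D)^2 .
\]
The values of $D$ are multiples of $N^{-2}$, each occurring at most twice, so these probabilities sum to $O(1/N)$.

Altogether, with probability at least $(1+p)/2-O(1/N)\ge p$, the error is at most $2N^5/(dT)=2N^8/W_0$, including the rounding. The strategy resolves $n=\log W_0-8\log N-2$ bits. Since $L\le N/r+2$, this proves part (a). \qed

\section{Appendix D: The Strategy for Limited Visibility}

We prove Theorem \ref{thm:upper}(b). Implied constants in this appendix depend only on $\eta$.

Knowing a phase $2\tau\omega$ modulo $2\pi$ leaves one bit of $\tau\omega$ undetermined. The following lemma learns $L$ such bits in one round, near capacity and with few errors. The average quality of the estimates improves in the process, so errors do not accumulate from round to round.

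\begin{lemma}\label{lem:halve}
There is $\epsilon_0\in(0,1/8)$, depending only on $\eta$, such that the following holds for each fixed $\epsilon\in(0,\epsilon_0]$. Suppose we are given times $\tau_l$ and angles $\alpha_l$ with
\[
\frac1L\sum_{l=1}^L\cos(2\tau_l\omega-\alpha_l)\ge1-\epsilon .
\]
Then one round of $m=\lceil(1+\epsilon^{1/4})L/C\rceil$ shots, with offsets, produces angles $\alpha'_l$ with
\[
\frac1L\sum_{l=1}^L\cos(\tau_l\omega-\alpha'_l)\ge1-\frac{3\epsilon}4 .
\]
The failure probability tends to zero as $L\to\infty$, uniformly in $\omega$, $\tau_l$ and $\alpha_l$.
\end{lemma}

\begin{proof}
Put $\psi_l=\tau_l\omega-\alpha_l/2$. For $\sigma\in\{\pm1\}^L$, let $q(\sigma)=L^{-1}\sum_l\sigma_l\cos\psi_l$. It suffices to find $\sigma$ with $q(\sigma)\ge1-3\epsilon/4$, since we can then take $\alpha_l'=\alpha_l/2+\pi(1-\sigma_l)/2$. The vector $\sigma^*_l=\sgn\cos\psi_l$ satisfies
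\[
q(\sigma^*)\ge\frac1L\sum_l\cos^2\psi_l\ge1-\frac\epsilon2 .
\]

Let $w$ be the least odd integer with $w\ge\epsilon^{-2/3}$. For each shot, draw indices $l_1,\dots,l_w$ and signs $\zeta_1,\dots,\zeta_w$ independently and uniformly. Use the time $\sum_j\zeta_j\tau_{l_j}$ and the offset $-\sum_j\zeta_j\alpha_{l_j}/2$, so that the phase is $\sum_j\zeta_j\psi_{l_j}$. If the outcome is $y$, define the sign $Z(\sigma)=y\prod_j\sigma_{l_j}$. By independence,
\[
\E Z(\sigma)=\eta\,\mathrm{Re}\prod_{j=1}^w\E\big[\sigma_{l_j}e^{i\zeta_j\psi_{l_j}}\big]=\eta\,q(\sigma)^w .
\]
Say that $\sigma$ \emph{passes} if the average of $Z(\sigma)$ over the $m$ shots is at least
\[
\mu=\eta(1-3\epsilon/5)^w=\eta-O(\epsilon^{1/3}).
\]
Output any passing vector. Since $\E Z(\sigma^*)\ge\eta(1-\epsilon/2)^w>\mu$, the vector $\sigma^*$ passes with probability tending to one. It remains to exclude the \emph{bad} vectors, those with $q(\sigma)<1-3\epsilon/4$.

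Suppose a bad $\sigma$ differs from $\sigma^*$ in a fraction $\rho$ of the coordinates. Those coordinates contribute nonpositive terms to $q(\sigma)$, so $q(\sigma)\le1-\nu$, where $\nu=\max\{\rho,3\epsilon/4\}$. As $w$ is odd, $\E Z(\sigma)\le\eta(1-\nu)^w$. Fix $\nu_0\in(0,1/2)$ with $h(\nu_0)\le\eta^2/288$.

\emph{Case $\nu\le\nu_0$.} For small $\epsilon$ we have $\mu\ge\eta/2$. Also $(1-\nu)/(1-3\epsilon/5)\le1-\nu/5$, because $3\epsilon/5\le4\nu/5$. Hence
\[
\mu-\E Z(\sigma)\ge\frac\eta2\left(1-e^{-w\nu/5}\right)\ge\frac\eta{12}\min\{w\nu,1\}.
\]
By Hoeffding's inequality and $m\ge L$, the vector $\sigma$ passes with probability at most $e^{-LE(\nu)}$, where $E(\nu)=\eta^2\min\{w\nu,1\}^2/288$.

We claim that $h(\nu)\le E(\nu)$ when $\epsilon$ is small. If $w\nu\ge1$, this follows from the choice of $\nu_0$. Otherwise, since $h(\nu)/\nu^2$ is decreasing and $\nu\ge3\epsilon/4$, we have $h(\nu)/(w\nu)^2=O(\epsilon^{1/3}\log(1/\epsilon))$, which is small enough.

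There are at most $2^{Lh(\nu)}$ vectors with a given $\rho$, and at most $L+1$ values of $\rho$. The probability that any bad vector in this case passes is therefore at most $(L+1)(2/e)^{LE(3\epsilon/4)}$, which tends to zero.

\emph{Case $\nu>\nu_0$.} Now $\E Z(\sigma)\le\mu_0=\eta(1-\nu_0)^w$, and $\mu_0=O(\epsilon)$. By the Chernoff bound, $\sigma$ passes with probability at most $2^{-mD}$, where $D$ is the relative entropy of a sign of mean $\mu$ with respect to a sign of mean $\mu_0$. We have
\[
D\ge1-h\left(\frac{1-\mu}2\right)-\log(1+\mu_0)\ge C-O\big(\epsilon^{1/3}\log(1/\epsilon)\big).
\]
For small $\epsilon$ this gives $mD\ge(1+\epsilon^{1/4}/2)L$. A union bound over all $2^L$ vectors completes the proof.
\end{proof}

\emph{The strategy.} The case $r=1$ of part (b) is trivial once $K\ge1$, so let $r\ge2$. Put $J=r-1$, $n_0=JL$ and $\epsilon_j=(3/4)^j\epsilon_0$. We estimate the phases $2\pi2^i\omega$, for $0\le i<n_0$, by angles $\alpha_i$. For $0\le j<J$, let \emph{level $j$} consist of the $L$ indices with $i\equiv J-1-j$ modulo $J$. We will arrange that
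\begin{equation}\label{eq:level}
\frac1L\sum_{i\in\text{level }j}\cos(2\pi2^i\omega-\alpha_i)\ge1-\epsilon_j,\qquad 0\le j<J .
\end{equation}

Round one supplies the rough estimate of Appendix B. In round two we measure each phase of level $0$ with offsets $0$ and $-\pi/2$. This estimates $\eta$ times its cosine and sine, and we let $\alpha_i$ be the argument of the estimated point. A number of shots per phase depending only on $\eta$ makes the expected cosine of the error at least $1-\epsilon_0/2$. The $L$ errors are independent given $\omega$, so \eqref{eq:level} holds for $j=0$ with probability tending to one.

Level $j$ is obtained from level $j-1$ by halving the times. For $1\le j<J$, round $j+2$ applies Lemma \ref{lem:halve} with $\epsilon=\epsilon_{j-1}$ to produce level $j$. Since $r$ is fixed, all of \eqref{eq:level} holds with probability tending to one as $L\to\infty$.

\emph{Recovering the frequency.} Let $\Lambda$ be the set of binary fractions $v=0.v_1\ldots v_{n_0+2}$ with the following property: in each level $j$, at most $4\epsilon_jL$ indices $i$ are \emph{exceptional}, meaning that $2\pi2^iv$ is at angular distance at least $\pi/2$ from $\alpha_i$.

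If \eqref{eq:level} holds, then $\Lambda$ contains the truncation of $\omega$. Indeed, truncation moves each phase by less than $\pi/4$. By Markov's inequality, the fraction of level $j$ with error above $\pi/4$ is at most $\epsilon_j/(1-\cos(\pi/4))\le4\epsilon_j$.

To count $\Lambda$, read the digits from last to first, as in Kitaev's method \cite{Kit}. Given the later digits, the two choices of $v_{i+1}$ make $2\pi2^iv$ antipodal. So $v_{i+1}$ is determined unless $i$ is exceptional. An element of $\Lambda$ is thus specified by its last two digits, its exceptional indices and its digits at those indices. Hence
\[
\log\#\Lambda\le2+L\sum_{j\ge0}\big(h(4\epsilon_j)+4\epsilon_j\big)=O(L),
\]
with a constant independent of $r$.

By Lemma \ref{lem:select} with $T=2^{n_0}$, a further $O(L)$ shots select from $\Lambda$ a point within $10\cdot2^{-n_0}$ of $\omega$, with probability tending to one. These shots are made in round one and not consulted until the end, so they are independent of $\Lambda$ given $\omega$. The strategy resolves $n=JL-5$ bits in $r$ rounds.

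\emph{Counting the shots.} The series $\sum_j\epsilon_j^{1/4}$ converges, so the total number of shots is at most
\[
\frac{JL}C+O(L)+r+O(\log N).
\]
Take $L=\lfloor N/(J/C+K')\rfloor$, where $K'$ is a large enough constant depending only on $\eta$. For fixed $r$ and large $N$, the total is then at most $N$, and
\[
n\ge\left(C-\frac{K'C^2}{J}\right)N-J-5 .
\]
Since $J\ge r/2$, part (b) follows with $K=2K'+1$. \qed

\end{document}
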